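\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Rev}{\operatorname{Rev}}
\begin{document}

\title{Optimal Weighted Unequal Error Protection over Two Fading Blocks
with Unlimited Bandwidth or One Two-State Block}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A message made of packets is sent over two Gaussian fading blocks whose gains are known only to the receiver. The objective is a weighted sum of the marginal probabilities of decoding the packets. The associated broadcast channel is not degraded, and the sets of decoded packets need not be nested. We determine the optimum over all codes, as the number and the length of the packets grow, in two cases: unlimited bandwidth with any joint fading law, and limited bandwidth at any SNR when one of the two gains takes at most two values. The optimal scheme is superposition coding with a different ranking of the packets in each block. The converse is non-asymptotic and uniform in the number of packets. For equal weights, we obtain the expected capacity of two i.i.d.\ two-state blocks in closed form, and we identify the wideband expected capacity with the largest revenue from selling two goods at submodular prices. With limited bandwidth and three values for each gain, the scheme can be strictly suboptimal.
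\end{abstract}

\begin{IEEEkeywords}
Unequal error protection, broadcast approach, block fading, expected capacity, mechanism design.
\end{IEEEkeywords}

\section{Introduction}

An application that sends data over a wireless network rarely knows the channel, and the network rarely knows what the data mean. The multi-level reliability interface of \cite{tung} connects the two by letting the application attach an importance level to each packet. Mahmood \cite{mahmood} formulated the coding problem that this leaves to the network: maximize a weighted sum of the probabilities that the individual packets are decoded. That paper analyzes superposition and time-sharing on one Rayleigh fading block. It also points out that the objective rewards each packet on its own, so that the decoded sets need not be nested and the usual broadcast converse does not apply directly.

The same question arises, in a harder form, when a codeword spans two fading blocks, such as two carriers or two time slots. The channel states are then only partially ordered, and a packet that is easy to recover when the first block is strong may be hard to recover when the second is strong. One faces a non-degraded broadcast channel with one receiver for each state, in which the designer also chooses what each receiver decodes. We study this problem with many long packets. Our results are
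\begin{itemize}
\item the exact optimum, for any bounded importance profile, when the bandwidth is unlimited or one gain takes at most two values (Theorems \ref{ach} and \ref{conv});
\item the expected capacity of two i.i.d.\ two-state blocks at every SNR (Theorem \ref{twostate});
\item an identity between the wideband expected capacity of two blocks and a monopoly pricing problem, with bounds for any number of blocks (Theorem \ref{auction}), which settles two independent Rayleigh blocks in the wideband regime (Corollary \ref{examples});
\item an example showing that, at limited bandwidth, ``two values'' cannot be replaced by ``three values'' (Theorem \ref{three}).
\end{itemize}
Two Rayleigh blocks at limited bandwidth are not covered. For a fixed number of packets our converse is valid, but we do not claim that it is tight.

The model is as follows. The packets $B_1,\ldots,B_K$ are independent and uniform on $\{0,1\}^m$, so the message $B$ has $N=Km\ln 2$ nats. A deterministic encoder maps $B$ to $\X=(\X_1,\X_2)$, where $\X_l\in\mathbb{C}^n$, and the receiver observes
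\begin{align}
\Y_l=\sqrt{\Gamma_l}\,\X_l+\Z_l,\qquad l=1,2.
\end{align}
The noises $\Z_l\sim\mathcal{CN}(\mathbf 0,\mathbf I_n)$, the message and the gain vector $\Gamma=(\Gamma_1,\Gamma_2)\in[0,\infty)^2$ are independent. The two gains may depend on each other. The decoder computes $\widehat B_1,\ldots,\widehat B_K$ from $(\Y_1,\Y_2,\Gamma)$. Given a bandwidth ratio $\beta\in(0,\infty]$ and energies $E=(E_1,E_2)$ per message nat, we require
\begin{align}
n\le\beta N,\qquad \E\|\X_l\|^2\le NE_l. \label{constraints}
\end{align}
The case $\beta=\infty$, in which $n$ is unrestricted, is called \emph{wideband}. The weights come from a nonincreasing importance profile $d:[0,1]\to[0,\infty)$. With $D(x)=\int_0^x d$, packet $i$ has weight $d_i=D(i/K)-D((i-1)/K)$. We wish to determine
\begin{align}
U(K,m)=\sup\ \sum_{i=1}^K d_i\,\Pp(\widehat B_i=B_i),
\end{align}
where the supremum is over all codes that satisfy \eqref{constraints}.

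Our scheme is called \emph{doubly ranked superposition} (DRS). Each packet is given a position $s=(s_1,s_2)$ in the rectangle $[0,E]=[0,E_1]\times[0,E_2]$. The signal in block $l$ is a stack of independent Gaussian layers, and the height of a layer is the normalized energy of that layer and all those below it. A layer at height $h$ in block $l$ encodes jointly all packets with $s_l\ge h$. The receiver chooses a point $\sigma\in[0,E]$, treats the layers at heights up to $\sigma_l$ in block $l$ as noise, and decodes the others jointly. It thereby recovers the packets with $s_1>\sigma_1$ or $s_2>\sigma_2$. The two blocks may rank the packets differently, so the recovered sets need not be nested.

For one block, layering against an unknown gain is the broadcast approach of Cover \cite{cover} and Shamai and Steiner \cite{ss}, whose converse rests on Bergmans' theorem \cite{bergmans}. For two blocks, El Gamal \cite{elgamal} found the capacity region with two receivers, and Gohary and Davidson \cite{gohary} treated three receivers with individual messages and one common message. Whiting and Yeh \cite{whiting} maximized the expected rate over two blocks in certain cases. Cohen, Steiner and Shamai \cite{cohen} built on El Gamal's scheme to obtain an achievable expected rate for two-state fading; see also the survey \cite{survey}. We know of no earlier converse that matches it for all parameters, or that solves a non-degraded two-block problem for general weights and fading laws.

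The idea of our converse is to extract a DRS scheme from an arbitrary code. A Legendre-type transform of the code's mutual information, viewed as a function of the gains, turns out to be the complement of a bivariate distribution function. We take this as the distribution of the packet positions. Several tools are borrowed. Derivatives of mutual information were used to constrain decodable rates on a scalar channel in \cite{bustin}. Reverse hypercontractivity was introduced into converse proofs in \cite{lhv}. The lattice arguments are of the type developed by Topkis \cite{topkis}, and the related duality between submodular prices and supermodular utilities for two goods appears in \cite{bhn}. The discounting argument in the last step is a standard device of mechanism design, usually credited to Nisan (see \cite{balcan}).

Section \ref{prelim} collects notation and lemmas. Section \ref{main} states the results for general weights, and Section \ref{expected} those on expected capacity. The converse is proved in Section \ref{proof}, and the remaining proofs are in the appendices.

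\section{Preliminaries}\label{prelim}

Information is measured in nats. Vectors are ordered coordinatewise, and $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. A function $f$ is \emph{submodular} if $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$, and \emph{supermodular} if $-f$ is submodular. A \emph{grid} is a product of two finite subsets of $[0,\infty)$, each containing $0$. Define
\begin{align*}
c_0(g,s)=\begin{cases}\beta\ln(1+gs/\beta)&\beta<\infty,\\ gs&\beta=\infty,\end{cases}
\qquad c(\gamma,\sigma)=c_0(\gamma_1,\sigma_1)+c_0(\gamma_2,\sigma_2).
\end{align*}
Differentiation shows that $c_0$ is supermodular and that, for $\sigma\le\tau$ and $0<\theta<1$,
\begin{align}
c(\gamma,\theta\tau)-c(\gamma,\theta\sigma)\ge\theta\,[c(\gamma,\tau)-c(\gamma,\sigma)]. \label{scale}
\end{align}

Let $\mu$ be a finitely supported measure, and let $\pi$ be a function with values in $[0,1]$. List the atoms $s^1,s^2,\ldots$ of $\mu$ in decreasing order of $\pi$, and let $x_j$ be the total mass of the first $j$ atoms. Put $\pi^*=\pi(s^j)$ on $[x_{j-1},x_j)$, and $\pi^*=0$ beyond the total mass. Then
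\begin{align}
\Pi(x;\mu,\pi):=\int_0^x\pi^*
=\max_{0\le\nu\le\mu,\ |\nu|\le x}\int\pi\,d\nu
=\min_{0\le t\le1}\Big[tx+\int(\pi-t)^+d\mu\Big], \label{knap}
\end{align}
where $|\nu|$ is the total mass. Indeed, every term of the maximum is at most every term of the minimum, and the greedy choice of $\nu$ and $t=\pi^*(x)$ both give $\int_0^x\pi^*$.

\begin{lemma}\label{grid}
Let $Q$ be a grid with largest point $\bar E$.
\begin{enumerate}
\item If $p$ is nonincreasing and submodular on $Q$ and $p(\bar E)=0$, then $p(\sigma)=\mu\{s:s\not\le\sigma\}$ for a measure $\mu$ on $Q$ of mass $p(0)$.
\item If $\pi$ is nondecreasing and submodular on $Q$ and $\pi(0)=0$, then $\pi(s)=\lambda\{\sigma:s\not\le\sigma\}$ for a measure $\lambda$ on $Q$ of mass $\pi(\bar E)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The function $F=p(0)-p$ is nonnegative, nondecreasing and supermodular. Extend it by zero to one extra row and column below $Q$. All its mixed second differences are then nonnegative, and they define $\mu$ with $\mu\{s\le\sigma\}=F(\sigma)$. The second part is the first with the order reversed.
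\end{IEEEproof}

We quote two known results.

\begin{lemma}[\cite{gsv,payaro}]\label{hess}
Let $\xi\in\mathbb{R}^r$ take finitely many values, and let $\upsilon_i=\sqrt{\lambda_i}\,\xi_i+\zeta_i$, where $\zeta$ is an independent standard Gaussian vector. Let $\Phi$ be the conditional covariance matrix of $\xi$ given $\upsilon$. Then $I(\xi;\upsilon)$ is continuous in $\lambda\in[0,\infty)^r$, and for positive $\lambda$,
\[
\frac{\partial I}{\partial\lambda_i}=\frac12\,\E[\Phi_{ii}],\qquad
\frac{\partial^2I}{\partial\lambda_i\partial\lambda_j}=-\frac12\,\E[\Phi_{ij}^2].
\]
\end{lemma}

\begin{lemma}[Reverse hypercontractivity \cite{borell}]\label{rhc}
Let $\Z,\Z'$ be independent standard Gaussian vectors, let $\mathcal A$ be a measurable set, and let $0<\epsilon<1$. Then
\[
\E\Big[\ln\Pp\big(\sqrt{1-\epsilon}\,\Z+\sqrt\epsilon\,\Z'\in\mathcal A\,\big|\,\Z\big)\Big]\ge\frac1\epsilon\ln\Pp(\Z\in\mathcal A).
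\]
\end{lemma}

\section{Main Results on the Weighted Objective}\label{main}

A \emph{design} is a finitely supported measure $\mu$ on $[0,E]$. It describes the fraction of the packets placed at each position. Its \emph{price function} is
\[
p_\mu(\sigma)=\mu\{s:s\not\le\sigma\}.
\]
This is the fraction of the message that must be decoded in order to remove all layers above $\sigma$. For a state $\gamma$, let
\begin{align}
\sigma_\mu(\gamma)=\text{the least minimizer of }\ p_\mu(\sigma)+c(\gamma,\sigma)\ \text{ over }\sigma\in[0,E]. \label{choice}
\end{align}
This point exists and lies on the grid generated by the atoms. Indeed, rounding $\sigma$ down to that grid does not increase the objective, and the minimizers of a submodular function are closed under $\wedge$. Put $\pi_\mu(s)=\Pp(s\not\le\sigma_\mu(\Gamma))$, and define
\begin{align}
V(\mu)=\int_0^1d(x)\,\pi_\mu^*(x)\,dx,\qquad V^*=\sup_{|\mu|\le1}V(\mu).
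\end{align}
Thus $V(\mu)$ assigns the most important packets to the most reliable positions.

\begin{theorem}\label{ach}
For every fading law, every $\beta\in(0,\infty]$ and every sequence of packet lengths $m_K\ge1$,
\[
\liminf_{K\to\infty}U(K,m_K)\ge V^*.
\]
\end{theorem}
\textit{Proof:} See Appendix \ref{achproof}.

\begin{theorem}\label{conv}
Assume one of the following:
\begin{itemize}
\item[(W)] $\beta=\infty$;
\item[(T)] $\beta<\infty$ and $\Gamma_1$ takes at most two values.
\end{itemize}
Then, for all $K\ge1$ and $m\ge1$,
\begin{align}
U(K,m)\le V^*+11\,d(0)\,m^{-1/3}. \label{convbound}
\end{align}
Consequently, $U(K,m)\to V^*$ as $K,m\to\infty$ at any relative speed.
\end{theorem}
\textit{Proof:} See Section \ref{proof}.

\begin{remark}
If $\Gamma$ takes $M$ values, then designs on a grid with $M+1$ positive heights per block suffice. To see this, raise coordinate $l$ of each atom to the next value among $E_l$ and the $l$th coordinates of the points $\sigma_\mu(\gamma)$. The price function does not decrease, and it is unchanged at these points. Hence neither $\sigma_\mu$ nor the decoded sets change.
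\end{remark}

\begin{remark}
Taking $\Gamma_1=0$ and $E_1=0$ gives the one-block model of \cite{mahmood}. The atoms then lie on a line, so nested decoding is optimal in the limit of many long packets. With two blocks it is not. Let the gains be independent and uniform on $\{0,1\}$, and let each active block have capacity $C_0$. Disjoint packets in the two blocks give the expected rate $C_0$. Suppose instead that each state decodes a fixed prefix with vanishing error probability, at rates $r_{10},r_{01},r_{11}$. The shorter of the first two prefixes is recoverable from either output, so Fano's inequality gives $r_{11}\le2C_0-\min(r_{10},r_{01})$. Since $r_{10},r_{01}\le C_0$, the expected rate is at most $3C_0/4$.
\end{remark}

\section{Main Results on Expected Capacity}\label{expected}

Let $d\equiv1$. Give each block a duration $T=\alpha N$ and an energy budget $TP_l$. Allow $n\le T$ in the band-limited case and any $n$ in the wideband case. Then $U/\alpha$ is the expected number of nats delivered per unit duration. In the spirit of \cite{effros}, define the \emph{expected capacity}
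\[
C=\sup_{\alpha>0}\ \limsup_{K,m\to\infty}\ U(K,m)/\alpha.
\]
For $d\equiv1$ we have $V(\mu)=\E[p_\mu(\sigma_\mu(\Gamma))]$. Dividing positions and masses by $\alpha$, Theorems \ref{ach} and \ref{conv} give
\begin{align}
C\ge\sup_\mu\ \E\big[p_\mu(\sigma_\mu(\Gamma))\big],\qquad\text{with equality under (W) or (T).} \label{cap}
\end{align}
In \eqref{cap}, designs live on $[0,P_1]\times[0,P_2]$ and have arbitrary mass. The function $c$ is evaluated with $\beta=1$ in the band-limited case and $\beta=\infty$ in the wideband case.

\begin{theorem}\label{twostate}
In the band-limited case, let $P_1=P_2=P$. Let the gains be independent, each equal to $a$ with probability $q\in(0,1)$ and to $b$ otherwise, where $0<a<b$. Then
\begin{align}
C=2\ln\frac{1+aP}{1+av}+(1-q^2)\ln\frac{(1+av)(1+bv)}{(1+aw)(1+bw)}+2(1-q)\ln(1+bw), \label{closed}
\end{align}
where $v=s(q^2)$, $w=s(q)$, and $s(x)$ is the point of $[0,P]$ nearest to $\frac{1-x}{2xa}-\frac{1+x}{2xb}$.
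\end{theorem}
\textit{Proof:} See Appendix \ref{twoproof}. The three-layer scheme that attains \eqref{closed} is of the kind proposed in \cite{cohen}. The contribution here is the converse.

In the wideband case we absorb the powers into the gains, so that $P_l=1$. With $y=\mathbf 1-\sigma$, rule \eqref{choice} maximizes $\gamma\cdot y-p_\mu(\mathbf 1-y)$. This is the choice of a buyer who values the energy of block $l$ at $\gamma_l$ per unit and pays in decoded nats.

To make this precise, consider a seller of $L$ goods who posts a menu of allocations $y\in[0,1]^L$ with prices, including $y=0$ at price $0$. A buyer with values $\Gamma$ maximizes $\Gamma\cdot y$ minus the price, breaking ties in the seller's favor. Let $\Rev(\Gamma)$ be the supremum of the expected payment over all menus. The definitions of codes, designs and $C$ extend to $L$ blocks without change.

\begin{theorem}\label{auction}
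In the wideband case with any number $L$ of blocks and any fading law,
\begin{align}
\sup_\mu\ \E\big[p_\mu(\sigma_\mu(\Gamma))\big]\le C\le\Rev(\Gamma). \label{sandwich}
\end{align}
For $L=2$, $C$ equals the supremum of the expected payment over menus that offer a grid of allocations at a nondecreasing submodular price.
\end{theorem}

\begin{corollary}\label{examples}
The following hold for two wideband blocks.
\begin{enumerate}
\item For independent Rayleigh fading with arbitrary mean gains, $C=\Rev(\Gamma)$, and a design with at most two nested layers is optimal.
\item For independent gains uniform on $[0,1]$, $C=(12+2\sqrt2)/27$. An optimal design has mass $\sqrt2/3$ at $(1,1)$ and mass $(2-\sqrt2)/3$ at each of $(1,0)$ and $(0,1)$.
\item There are fading laws for which $C<\Rev(\Gamma)$.
\end{enumerate}
\end{corollary}
\textit{Proof:} Theorem \ref{auction} and Corollary \ref{examples} are proved in Appendix \ref{aucproof}.

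\begin{theorem}\label{three}
In the band-limited case, let $P_1=P_2=1$, and let $\Gamma$ be uniform on $\{(63,0),(1,1),(0,63)\}$. Then the inequality in \eqref{cap} is strict.
\end{theorem}
\textit{Proof:} See Appendix \ref{threeproof}. The better code correlates the inputs of the two blocks.

\section{Proof of Theorem \ref{conv}}\label{proof}

The bound is trivial for $m=1$, so let $m\ge2$. Put
\[
\epsilon=m^{-1/3},\qquad\theta=1-\epsilon,\qquad\bar E=E/\theta.
\]
Fix a code satisfying \eqref{constraints}. We measure information for the amplified input $\bar\X=\X/\sqrt\theta$, whose output in state $\gamma$ is denoted by $\bar\Y^\gamma$. By \emph{side information} we mean a finite-valued random variable $W$ such that $(B,W)$ is independent of the noise. Let
\[
I_W(\gamma)=\frac1N\,I(\bar\X;\bar\Y^\gamma\mid W).
\]
The subscript is omitted when $W$ is constant.

\subsection{Three lemmas}

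The set of correctly decoded packets depends on the noise, so it is not side information. The first lemma removes this difficulty at a cost that is uniform in $K$ and $n$. For $A\subset\{1,\ldots,K\}$, write $B_A=(B_i)_{i\in A}$ and
\[
r_A(\gamma)=\frac1K\sum_{i\in A}\Pp(\widehat B_i=B_i\mid\Gamma=\gamma).
\]

\begin{lemma}\label{smooth}
Fix $\gamma$ and $A$. Run the original code on the message $B$ in state $\gamma$, using an independent copy of the noise. Let $S\subset A$ be the set of packets in $A$ that this run decodes correctly, and let $W=(S,B_S)$. Then
\[
H(W)\ge N\,r_A(\gamma),\qquad H(W\mid\bar\Y^\gamma)\le2\epsilon^2N.
\]
\end{lemma}
\begin{IEEEproof}
For every set $\mathcal T$ and value $v$, we have $\Pp(S=\mathcal T,B_{\mathcal T}=v)\le2^{-m|\mathcal T|}$. This gives the first bound.

With fresh noise $\Z'$, the vector $\sqrt\theta\,\bar\Y^\gamma+\sqrt\epsilon\,\Z'$ is an output of the original code with noise $\sqrt\theta\,\Z+\sqrt\epsilon\,\Z'$. Let $\psi(\cdot\mid\mathcal T,\bar\Y^\gamma)$ be the conditional law, given $\bar\Y^\gamma$, of the estimate $\widehat B_{\mathcal T}$ that the original decoder computes from this vector. For every message $\mathbf b$, Lemma \ref{rhc} gives
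\begin{align*}
\E\big[-\ln\psi(\mathbf b_{\mathcal T}\mid\mathcal T,\bar\Y^\gamma)\,\big|\,B=\mathbf b\big]
&\le-\frac1\epsilon\ln\Pp(\widehat B_{\mathcal T}=\mathbf b_{\mathcal T}\mid B=\mathbf b,\Gamma=\gamma)\\
&\le-\frac1\epsilon\ln\Pp(S=\mathcal T\mid B=\mathbf b).
\end{align*}
Since $(B,S)$ is independent of $\Z$, averaging over $(\mathbf b,\mathcal T)$ yields $H(B_S\mid S,\bar\Y^\gamma)\le H(S\mid B)/\epsilon$. Finally, $H(S)\le K\ln2=\epsilon^3N$, so $H(W\mid\bar\Y^\gamma)\le(\epsilon^3+\epsilon^2)N$.
\end{IEEEproof}

Next we define a set $\mathcal G$ of gain vectors and functions $J_W$ on it. Under (W), let $\mathcal G=[0,\infty)^2$ and $J_W=I_W$. Under (T), let $\Gamma_1\in\{a,b\}$ with $0\le a\le b$, let $\mathcal G=\{0,a,b\}\times[0,\infty)$, and put
\begin{align}
J_W(a,g)=I_W(a,g),\qquad J_W(b,g)=I_W(b,g),\qquad J_W(0,g)=I_W(a,g)-I_W(a,0). \label{surrogate}
\end{align}
These definitions agree when $a=0$. When $a>0$, the row $\gamma_1=0$ is not a possible state, and its value is deliberately different from $I_W(0,g)$. Call $\gamma\in\mathcal G$ \emph{actual} if (W) holds or $\gamma_1\in\{a,b\}$. Define
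\begin{align}
p_W(\sigma)=\sup_{\gamma\in\mathcal G}\ [J_W(\gamma)-c(\gamma,\sigma)],\qquad\sigma\in[0,\bar E]. \label{transform}
\end{align}

\begin{lemma}\label{prices}
Under (W) or (T), the following hold for all side information $W$ and $W'$.
\begin{enumerate}
\item $p_W$ is nonincreasing and submodular, $p_W(\bar E)=0$, and $p_W(0)\le1$.
\item If $W$ is a function of $W'$, then $0\le p_W-p_{W'}\le H(W'\mid W)/N$.
\item For every actual $\gamma$, there is a $\sigma\in[0,\bar E]$ with $p_W(\sigma)=I_W(\gamma)-c(\gamma,\sigma)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Apply Lemma \ref{hess}, conditionally on $W$, to the $4n$ real coordinates of $\sqrt2\,\bar\X$. Split $\Phi$ into $2n\times2n$ blocks $\Phi^{kl}$. Then
\[
\partial_lI_W=\frac{\E[\operatorname{tr}\Phi^{ll}]}{2N}\in[0,\bar E_l],\qquad
\partial_k\partial_lI_W=-\frac{\E\|\Phi^{kl}\|_F^2}{2N}.
\]
Hence $I_W$ is nondecreasing and submodular. It is also concave, because the entrywise square of $\Phi$ is positive semidefinite. If $\beta<\infty$, the bound $\|\Phi^{ll}\|_F^2\ge(\operatorname{tr}\Phi^{ll})^2/(2n)$ and Jensen's inequality give $\partial_l^2I_W\le-(\partial_lI_W)^2/\beta$. Thus $\exp(I_W/\beta)$ is concave in each variable, which is a form of Costa's inequality \cite{costa}. These properties extend to the boundary by continuity.

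Let $f$ be a section of $I_W$ in the variable $\gamma_l$, shifted so that $f(0)=0$. If $\beta<\infty$, the tangent to $\exp(f/\beta)$ at any $g\ge0$ has intercept $u\ge1$ and slope $v\in[0,\bar E_l/\beta]$. Taking $s=\beta v/u$ shows that
\begin{align}
\text{for every $g\ge0$, there is an $s\in[0,\bar E_l]$ such that $f-c_0(\cdot,s)$ is maximal at $g$.} \label{tangent}
\end{align}
The tangent at $0$ shows that $f\le c_0(\cdot,\bar E_l)$. For $\beta=\infty$ this follows from $f'\le\bar E_l$. In both cases, $J_W(\gamma)\le c(\gamma,\bar E)$ on $\mathcal G$.

\emph{Part 1.} Monotonicity is clear. The last bound and $J_W(0)=0$ give $p_W(\bar E)=0$, and $J_W\le H(B)/N=1$ gives $p_W(0)\le1$.

The function $J_W$ is submodular on $\mathcal G$, since the rows $0$ and $a$ in \eqref{surrogate} differ by a constant. Let $\sigma\le\sigma'$ and $\gamma,\gamma'\in\mathcal G$. Put
\[
\gamma^{(1)}=(\gamma_1\vee\gamma_1',\ \gamma_2\wedge\gamma_2'),\qquad
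\gamma^{(2)}=(\gamma_1\wedge\gamma_1',\ \gamma_2\vee\gamma_2').
\]
Then $J_W(\gamma)+J_W(\gamma')\le J_W(\gamma^{(1)})+J_W(\gamma^{(2)})$. This is submodularity if $\gamma$ and $\gamma'$ are comparable, and an identity otherwise. Supermodularity of $c_0$ gives
\[
c\big(\gamma^{(1)},(\sigma_1,\sigma_2')\big)+c\big(\gamma^{(2)},(\sigma_1',\sigma_2)\big)\le c(\gamma,\sigma)+c(\gamma',\sigma').
\]
Subtracting and taking the supremum over $\gamma,\gamma'$, we get $p_W(\sigma)+p_W(\sigma')\le p_W(\sigma_1,\sigma_2')+p_W(\sigma_1',\sigma_2)$.

\emph{Part 2.} By the chain rule, $N(J_W-J_{W'})$ equals $I(W';\bar\Y^\gamma\mid W)$ at an actual point $\gamma$. At the point $(0,g)$ it equals $I(W';\bar\Y_2\mid\bar\Y_1,W)$, evaluated in the state $(a,g)$. Both quantities lie in $[0,H(W'\mid W)]$.

\emph{Part 3.} We need a $\sigma$ for which $\gamma$ attains the supremum in \eqref{transform}. Under (W), take a supergradient of the concave function $I_W$ at $\gamma$. One exists in $[0,\bar E]$, as a limit of gradients at interior points.

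Under (T), first let $\gamma=(b,g)$. Take $\sigma_1=0$, and obtain $\sigma_2$ by applying \eqref{tangent} to the section $I_W(b,\cdot)$ at $g$. This works because $J_W(\gamma')\le I_W(b,\gamma_2')$ on $\mathcal G$.

Now let $\gamma=(a,g)$. Put $f_1=I_W(\cdot,0)$ and $f_2=I_W(a,\cdot)-I_W(a,0)$. Then
\[
J_W(\gamma')\le f_1(\gamma_1')+f_2(\gamma_2')\qquad\text{for all }\gamma'\in\mathcal G.
\]
This is an equality on the rows $0$ and $a$, and it follows from submodularity on the row $b$. Apply \eqref{tangent} to $f_1$ at $a$ and to $f_2$ at $g$ to obtain $\sigma_1$ and $\sigma_2$.
\end{IEEEproof}

The third lemma lets one design serve all weights at once.

\begin{lemma}\label{prefix}
Let $p$ and $\tilde p$ satisfy the assumptions of Lemma \ref{grid}(1) on a grid $Q$, with measures $\mu$ and $\tilde\mu$. Suppose that $p-\tilde p\le x$ on $Q$, where $x\ge0$. Let $\Sigma$ be a random point of $Q$, and let $\pi(s)=\Pp(s\not\le\Sigma)$. Then
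\[
\E[p(\Sigma)-\tilde p(\Sigma)]\le\Pi(x;\mu,\pi).
\]
\end{lemma}
\begin{IEEEproof}
Fix $t\in[0,1]$. The function $\pi$ is nondecreasing and submodular, and $\pi(0)=0$. Truncation preserves these properties. By Lemma \ref{grid}(2), $\min(\pi(s),t)=\lambda\{\sigma:s\not\le\sigma\}$ for a measure $\lambda$ of mass at most $t$. Exchanging the order of summation,
\begin{align*}
\E[p(\Sigma)-\tilde p(\Sigma)]=\int\pi\,d(\mu-\tilde\mu)
&=\int(\pi-t)^+d(\mu-\tilde\mu)+\int(p-\tilde p)\,d\lambda\\
&\le\int(\pi-t)^+d\mu+tx.
\end{align*}
Minimize over $t$ and use \eqref{knap}.
\end{IEEEproof}

\subsection{From the code to a design}

Choose a bounded set $\mathcal B$ of actual states with $\Pp(\Gamma\notin\mathcal B)\le\epsilon^3$. Choose a grid $Q$ with largest point $\bar E$, so fine that rounding any $\sigma$ up to $Q$ raises $c(\gamma,\sigma)$ by at most $\epsilon^3$ for all $\gamma\in\mathcal B$. By Lemmas \ref{prices} and \ref{grid}, there is a measure $\mu$ on $Q$ with $|\mu|\le1$ and $p(\sigma)=\mu\{s\not\le\sigma\}$ for $\sigma\in Q$. Let $\mu'$ be the design that puts mass $\theta^2\mu(s)$ at $\theta s\in[0,E]$.

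Fix a prefix $A=\{1,\ldots,k\}$, and put $x=k/K$, $\tilde p=p_{B_A}$ and $\kappa=4\epsilon^2$. Note that $\mu'$ does not depend on $A$. Lemma \ref{prices}(2) gives $0\le p-\tilde p\le x$.

\emph{Step 1: each state has a nearly optimal choice that accounts for its decoded packets.} We show that for every $\gamma\in\mathcal B$ there is a $\hat\sigma\in Q$ such that
\begin{align}
p(\hat\sigma)+c(\gamma,\hat\sigma)&\le\min_{\sigma\in Q}\,[p(\sigma)+c(\gamma,\sigma)]+\kappa, \label{near}\\
p(\hat\sigma)-\tilde p(\hat\sigma)&\ge r_A(\gamma)-\kappa. \label{pays}
\end{align}
Take $W=(S,B_S)$ from Lemma \ref{smooth}, and let $h=H(W)/N\ge r_A(\gamma)$. Then
\[
I(\gamma)-I_W(\gamma)=I(W;\bar\Y^\gamma)/N\ge h-2\epsilon^2.
\]
Round the point given by Lemma \ref{prices}(3) up to $\hat\sigma\in Q$. Since $p_W$ is nonincreasing,
\begin{align}
p_W(\hat\sigma)+h\le I(\gamma)-c(\gamma,\hat\sigma)+2\epsilon^2+\epsilon^3. \label{key}
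\end{align}
By \eqref{transform}, $I(\gamma)\le p(\sigma)+c(\gamma,\sigma)$ for every $\sigma$. By Lemma \ref{prices}(2), $p\le p_W+h$. These two facts and \eqref{key} prove \eqref{near}.

Both $B_A$ and $W$ are functions of $(B_A,S)$, and $H(S)\le\epsilon^3N$. Hence $\tilde p\le p_{(B_A,S)}+\epsilon^3\le p_W+\epsilon^3$. Together with \eqref{key} and $I(\gamma)-c(\gamma,\hat\sigma)\le p(\hat\sigma)$, this proves \eqref{pays}.

\emph{Step 2: averaging over the states.} Enumerate $Q$. For $\gamma\in\mathcal B$, let $\hat\sigma(\gamma)$ be the first point satisfying \eqref{near} and \eqref{pays}. For other $\gamma$, let it be the first point satisfying \eqref{near}. This choice is measurable. Let $\hat\pi(s)=\Pp(s\not\le\hat\sigma(\Gamma))$. Since $r_A\le1$ and $p\ge\tilde p$, Lemma \ref{prefix} gives
\begin{align}
\E[r_A(\Gamma)]\le\E\big[(p-\tilde p)(\hat\sigma(\Gamma))\big]+\kappa+\epsilon^3\le\Pi(x;\mu,\hat\pi)+\kappa+\epsilon^3. \label{step2}
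\end{align}

\emph{Step 3: from nearly optimal to optimal choices.} Fix $\gamma$, and write $\sigma_{\mu'}(\gamma)=\theta\sigma^*$ with $\sigma^*\in Q$. The mass that is decoded at $\hat\sigma$ but not at $\sigma^*$ is
\[
z=\mu\{s\le\sigma^*,\ s\not\le\hat\sigma\}=p(\hat\sigma\wedge\sigma^*)-p(\sigma^*).
\]
We have
\begin{align*}
z&\le p(\hat\sigma)-p(\hat\sigma\vee\sigma^*)\\
&\le c(\gamma,\hat\sigma\vee\sigma^*)-c(\gamma,\hat\sigma)+\kappa\\
&=c(\gamma,\sigma^*)-c(\gamma,\hat\sigma\wedge\sigma^*)+\kappa\\
&\le\theta^{-1}\big[c(\gamma,\theta\sigma^*)-c(\gamma,\theta(\hat\sigma\wedge\sigma^*))\big]+\kappa\\
&\le\theta z+\kappa.
\end{align*}
The five lines use, in order, submodularity of $p$, \eqref{near}, additivity of $c$ over the blocks, \eqref{scale}, and the fact that $\sigma^*$ minimizes $\theta^2p(\sigma)+c(\gamma,\theta\sigma)$ on $Q$. Thus $z\le\kappa/\epsilon=4\epsilon$. Averaging over $\Gamma$ gives
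\[
\int\big(\hat\pi(s)-\pi_{\mu'}(\theta s)\big)^+d\mu(s)\le4\epsilon.
\]
Take the maximizing $\nu$ in \eqref{knap} for $(\mu,\hat\pi)$, and rescale it in the same way as $\mu$. This yields
\begin{align}
\Pi(x;\mu',\pi_{\mu'})\ge\theta^2\big[\Pi(x;\mu,\hat\pi)-4\epsilon\big]\ge\Pi(x;\mu,\hat\pi)-6\epsilon. \label{step3}
\end{align}

\emph{Step 4: the weights.} Let $\rho(x)=\Pp(\widehat B_i=B_i)$ for $x\in((i-1)/K,i/K]$. By \eqref{step2} and \eqref{step3},
\[
\int_0^x\rho\le\int_0^x\pi_{\mu'}^*+11\epsilon
\]
at every $x=k/K$. Between these points the left side is linear and the right side is concave, so the inequality holds on all of $[0,1]$. Almost everywhere, $d$ is a nonnegative mixture of indicators of intervals $[0,x]$, with total weight at most $d(0)$. Therefore
\[
\sum_{i=1}^Kd_i\,\Pp(\widehat B_i=B_i)=\int_0^1d(x)\rho(x)\,dx\le V(\mu')+11\,d(0)\,\epsilon.
\]
This proves \eqref{convbound}. The limit follows from Theorem \ref{ach}. \hfill$\blacksquare$

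\appendices

\section{Proof of Theorem \ref{ach}}\label{achproof}

Fix $\theta\in(0,1)$ and a design with $|\mu|\le1$. Order its atoms $s^j$, of masses $\mu_j>0$, by decreasing $\pi_\mu$. Take $n=\lfloor\beta N\rfloor$ if $\beta<\infty$, and $n=\lceil N^2\rceil$ otherwise. Starting from $B_1$, form consecutive groups $G_j$ of $\lfloor\theta^3\mu_jK\rfloor$ packets. The remaining packets are not sent.

In block $l$, let $0=h_0<h_1<\cdots$ be the distinct values among $0$ and the $s_l^j$. The layer at height $h_k$ has its own codebook, indexed by $(G_j:s_l^j\ge h_k)$, with i.i.d.\ $\mathcal{CN}(0,\theta N(h_k-h_{k-1})/n)$ entries. The input $\X_l$ is the sum of the selected codewords.

Fix $\gamma$, and let $\sigma=\sigma_\mu(\gamma)$ and $\mathcal D=\{j:s^j\not\le\sigma\}$. A candidate $v$ for $(G_j)_{j\in\mathcal D}$ determines all layers above $\sigma$. For a point $\tau\ge\sigma$ of the grid of heights, let $\ell_\tau(v)$ be the likelihood of the output when the layers above $\tau$ are those given by $v$ and the other layers are treated as Gaussian noise. Put $\Delta(\tau)=c(\gamma,\tau)-c(\gamma,\sigma)$. The decoder looks for a unique $v$ such that
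\begin{align}
\ln\frac{\ell_\sigma(v)}{\ell_\tau(v)}\ge\theta^2N\Delta(\tau)\qquad\text{whenever }\Delta(\tau)>0. \label{test}
\end{align}

For the true $v$, the left side is a sum of independent Gaussian-channel information densities. By \eqref{scale}, its mean is at least $N(\theta\Delta(\tau)-o(1))$. A channel use at SNR $\varrho$ contributes variance $2\varrho/(1+\varrho)$, so the total variance is at most $2N\gamma\cdot E$. By Chebyshev's inequality, the true candidate passes with probability tending to one.

Consider a candidate that is wrong exactly on a nonempty set $\mathcal T\subset\mathcal D$, and let $\tau=\sigma\vee\bigvee_{j\in\mathcal T}s^j$. By \eqref{choice},
\[
0<\sum_{j\in\mathcal T}\mu_j\le p_\mu(\sigma)-p_\mu(\tau)\le\Delta(\tau).
\]
Hence there are at most $\exp(\theta^3N\Delta(\tau))$ such candidates. Each agrees with the transmission above $\tau$. Its codewords at heights in $(\sigma_l,\tau_l]$ are independent of the transmitted codewords and the noise, and averaging $\ell_\sigma(v)$ over them gives $\ell_\tau(v)$. By Markov's inequality, it passes \eqref{test} with probability at most $\exp(-\theta^2N\Delta(\tau))$. The union bound shows that all groups in $\mathcal D$ are decoded with probability tending to one.

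By dominated convergence over $\Gamma$, the ensemble average of the objective has lower limit at least
\[
\sum_j\pi_\mu(s^j)\big[D(\theta^3x_j)-D(\theta^3x_{j-1})\big],\qquad x_j=\mu_1+\cdots+\mu_j.
\]
The message-averaged energy of block $l$ has mean at most $\theta NE_l$ and standard deviation at most $NE_l/\sqrt n$. Thus \eqref{constraints} fails with vanishing probability. Since the objective is bounded, some sequence of admissible deterministic codes attains the same lower limit. Let $\theta\to1$ and take the supremum over $\mu$.

\section{Proof of Theorem \ref{twostate}}\label{twoproof}

The function $s(x)$ is nonincreasing, so $v\ge w$. Use three layers of powers $P-v$, $v-w$ and $w$ in each block, with successive cancellation. The top layer carries one message across both blocks and is decoded in every state. The middle layer carries one message across both blocks and is decoded when at least one gain is $b$. The bottom layer carries a separate message in each block, decoded when that gain is $b$. The expected rate is \eqref{closed}.

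For the converse, it suffices by \eqref{cap} to bound the expected rate of a design. Let $u(\gamma)$ be the minimum in \eqref{choice}, and let $r(\gamma)=p_\mu(\sigma_\mu(\gamma))$. Put $\sigma=\sigma_\mu(a,a)$. Let $\tau_1$ be the first coordinate of $\sigma_\mu(a,b)$, and let $\tau_2$ be the second coordinate of $\sigma_\mu(b,a)$. Write $f(s)=\ln(1+as)$ and $\delta(s)=\ln\frac{1+bs}{1+as}$. Testing the minimum at $(P,P)$, or at the choice of a neighboring state, gives
\[
u(a,a)\le2f(P),\qquad u(b,a)\le u(a,a)+\delta(\sigma_1),\qquad u(b,b)\le u(b,a)+\delta(\tau_2).
\]
Moreover,
\[
r(a,a)=u(a,a)-f(\sigma_1)-f(\sigma_2),\qquad r(b,a)\le u(b,a)-f(\tau_2),\qquad r(b,b)\le u(b,b).
\]
The same bounds hold with the blocks exchanged. Average the two bounds on $r(b,b)$ and take the expectation. With $\phi_x=(1-x)\delta-2xf$, we obtain
\[
\E[r(\Gamma)]\le2f(P)+\frac12\sum_{l=1}^2\big[\phi_{q^2}(\sigma_l)+(1-q)\phi_q(\tau_l)\big].
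\]
The derivative $\phi_x'(s)$ has the sign of $(1-x)/a-(1+x)/b-2xs$, so $\phi_x$ is maximal on $[0,P]$ at $s(x)$. The resulting bound $2f(P)+\phi_{q^2}(v)+(1-q)\phi_q(w)$ equals \eqref{closed}.

\section{Proof of Theorem \ref{auction} and Corollary \ref{examples}}\label{aucproof}

Appendix \ref{achproof} does not use that there are two blocks, so it proves the lower bound in \eqref{sandwich}.

For the upper bound, note that in the wideband case Lemma \ref{smooth} and Lemma \ref{prices}, except for submodularity of $p_W$, hold for $L$ blocks with the same proofs. Step 1 of Section \ref{proof} uses nothing else. Apply it with $A=\{1,\ldots,K\}$, so that $\tilde p=0$. For each $\sigma\in Q$, offer the allocation $E-\theta\sigma$ at price $\theta^2p(\sigma)$. A buyer with values $\gamma$ picks a $\sigma^*$ that minimizes $\theta p(\sigma)+\gamma\cdot\sigma$. Comparing $\sigma^*$ with $\hat\sigma$ here and in \eqref{near}, and adding the two inequalities, gives $p(\sigma^*)\ge p(\hat\sigma)-\kappa/\epsilon$. By \eqref{pays}, the expected payment is at least $\E[r_A(\Gamma)]-11\epsilon$. Since $E=\alpha\mathbf 1$, that payment is at most $\alpha\Rev(\Gamma)$. Letting $m\to\infty$ gives $C\le\Rev(\Gamma)$.

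For $L=2$, Lemma \ref{grid} and the substitution $y=\mathbf 1-\sigma$ identify designs with grid menus having nondecreasing submodular prices. A grid menu that does not reach $y_l=1$ can first be extended to it at an additive surcharge. As the surcharge grows, each buyer eventually keeps the original choice, so the supremum is unaffected. The least $\sigma$ in \eqref{choice} carries the highest price, so ties favor the seller. The last claim of the theorem now follows from \eqref{cap}.

For the corollary we use three published results on $\Rev$.

\emph{1)} Let the values be independent and exponential with rates $\lambda_1\ge\lambda_2$. By \cite{ddt}, an optimal menu offers $(1,\lambda_2/\lambda_1)$ at price $2/\lambda_1$ and $(1,1)$ at some price $p^*$. If $p^*\le2/\lambda_1$, it is realized by one atom of mass $p^*$ at $(1,1)$. Otherwise it is realized by mass $2/\lambda_1$ at $(1,1)$ and mass $p^*-2/\lambda_1$ at $(0,1-\lambda_2/\lambda_1)$. Thus the two sides of \eqref{sandwich} agree.

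\emph{2)} For independent values uniform on $[0,1]$, an optimal menu prices each good at $2/3$ and the pair at $(4-\sqrt2)/3$ \cite{manelli}. These are the prices of the stated design. Single goods earn $(8-4\sqrt2)/27$, and the pair earns $(4+6\sqrt2)/27$.

\emph{3)} By \cite{hartreny}, there are two-good value vectors $\Gamma\le\Gamma'$ with $\Rev(\Gamma)>\Rev(\Gamma')$. A receiver can simulate lower gains by adding noise. Hence $C(\Gamma)\le C(\Gamma')\le\Rev(\Gamma')<\Rev(\Gamma)$.

\section{Proof of Theorem \ref{three}}\label{threeproof}

Use two Gaussian codebooks of unit power. The codeword $\mathbf S$ is indexed by a first message, and $\mathbf S'$ by the first and second messages together. Send $\X_1=(\mathbf S+\mathbf S')/\sqrt2$ and $\X_2=(\mathbf S-\mathbf S')/\sqrt2$. In state $(1,1)$, the vector $(\Y_1+\Y_2)/\sqrt2$ is $\mathbf S$ plus unit noise, so the first message is decodable if $R_1<\ln2$. In the other two states, both messages are jointly decodable if $R_2<\ln(1+63/2)$ and $R_1+R_2<\ln64$. Letting $(R_1,R_2)$ approach $(\ln2,\ln32)$ gives $3C\ge\ln2+2\ln64=\ln8192$.

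Now take any design, and let $\sigma=\sigma_\mu(1,1)$. Comparison with the point $(1,1)$ in \eqref{choice} gives $p_\mu(\sigma)\le\sum_l\ln\frac2{1+\sigma_l}$. In the state with $\gamma_l=63$, comparison with $\sigma$ bounds the decoded rate by $p_\mu(\sigma)+\ln(1+63\sigma_l)$. Since $s/(1+s)^3\le4/27$,
\[
3\,\E\big[p_\mu(\sigma_\mu(\Gamma))\big]\le\sum_{l=1}^2\ln\frac{8(1+63\sigma_l)}{(1+\sigma_l)^3}\le2\ln83=\ln6889<\ln8192.
\]

\begin{thebibliography}{99}
\bibitem{tung} T.-Y. Tung, H. Esfahanizadeh, J. Du, and H. Viswanathan, ``Multi-level reliability interface for semantic communications over wireless networks,'' \emph{IEEE Trans. Commun.}, vol. 73, no. 8, 2025.
\bibitem{mahmood} A. Mahmood, ``Weighted unequal error protection over a Rayleigh fading channel,'' arXiv:2602.24225, 2026.
\bibitem{cover} T. M. Cover, ``Broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 18, no. 1, 1972.
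\bibitem{ss} S. Shamai and A. Steiner, ``A broadcast approach for a single-user slowly fading MIMO channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, no. 10, 2003.
\bibitem{bergmans} P. Bergmans, ``A simple converse for broadcast channels with additive white Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, vol. 20, no. 2, 1974.
\bibitem{elgamal} A. El Gamal, ``Capacity of the product and sum of two unmatched broadcast channels,'' \emph{Probl. Inf. Transm.}, vol. 16, no. 1, 1980.
\bibitem{gohary} R. H. Gohary and T. N. Davidson, ``The capacity region of a product of two unmatched Gaussian broadcast channels with three particular messages and a common message,'' arXiv:0911.0660, 2009.
\bibitem{whiting} P. A. Whiting and E. M. Yeh, ``Broadcasting over uncertain channels with decoding delay constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 3, 2006.
\bibitem{cohen} K. M. Cohen, A. Steiner, and S. Shamai, ``On the broadcast approach over parallel MIMO two-state fading channel,'' in \emph{Proc. Int. Zurich Seminar on Information and Communication}, 2020.
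\bibitem{survey} A. Tajer, A. Steiner, and S. Shamai, ``The broadcast approach in communication networks,'' \emph{Entropy}, vol. 23, no. 1, 2021; arXiv:2101.07173.
\bibitem{bustin} R. Bustin and S. Shamai, ``MMSE of `bad' codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 2, 2013.
\bibitem{lhv} J. Liu, R. van Handel, and S. Verd\'u, ``Second-order converses via reverse hypercontractivity,'' arXiv:1812.10129, 2018.
\bibitem{topkis} D. M. Topkis, \emph{Supermodularity and Complementarity}. Princeton University Press, 1998.
\bibitem{bhn} R. Ben-Moshe, S. Hart, and N. Nisan, ``Monotonic mechanisms for selling multiple goods,'' arXiv preprint, 2022.
\bibitem{balcan} M.-F. Balcan, A. Blum, J. D. Hartline, and Y. Mansour, ``Mechanism design via machine learning,'' in \emph{Proc. IEEE FOCS}, 2005.
\bibitem{gsv} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 4, 2005.
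\bibitem{payaro} M. Payar\'o and D. P. Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 8, 2009.
\bibitem{borell} C. Borell, ``Positivity improving operators and hypercontractivity,'' \emph{Math. Z.}, vol. 180, 1982.
\bibitem{effros} M. Effros, A. Goldsmith, and Y. Liang, ``Generalizing capacity: New definitions and capacity theorems for composite channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 7, 2010.
\bibitem{costa} M. H. M. Costa, ``A new entropy power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, no. 6, 1985.
\bibitem{ddt} C. Daskalakis, A. Deckelbaum, and C. Tzamos, ``Mechanism design via optimal transport,'' in \emph{Proc. ACM Conf. Electronic Commerce}, 2013.
\bibitem{manelli} A. M. Manelli and D. R. Vincent, ``Bundling as an optimal selling mechanism for a multiple-good monopolist,'' \emph{J. Econ. Theory}, vol. 127, no. 1, 2006.
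\bibitem{hartreny} S. Hart and P. J. Reny, ``Maximal revenue with multiple goods: Nonmonotonicity and other observations,'' \emph{Theor. Econ.}, vol. 10, no. 3, 2015.
\end{thebibliography}
\end{document}
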